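# On the minimax risk of copula-based conditional quantile estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

When a response and $d$ covariates have a parametric copula and unknown margins, a conditional quantile at a fixed point can be estimated at the rate $n^{-1/2}$. We study the whole conditional quantile function. The loss is the squared error in conditional coverage, averaged over the level and over a new value of the covariates. We take $d$ fixed and the copula family correctly specified, under smoothness conditions that allow unbounded densities. We find the minimax risk, locally in the copula parameter, up to a factor $1+o(1)$ and a boundary term, and we attain it with a rank-based estimator. The boundary term is negligible in the following three cases. The risk is of order $1/n$ if the copula density is smooth and positive on the closed cube, of order $(\log\log n)/n$ for a Gaussian copula with informative covariates, and of order $(\log n)/n$ if the response is tail dependent with a covariate. The plug-in and weighted quantile regression estimators attain the minimax constant in the second case and never in the third. The constants are explicit for Gaussian and Clayton copulas.

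**Keywords:** Conditional quantile function, copula, minimax risk, ranks, tail dependence

## 1. Introduction

A copula model describes the conditional law of a response $Y$ given covariates $\mathbf X=(X_1,\dots,X_d)$ through a finite-dimensional parameter and $d+1$ univariate margins. Each of these can be estimated at the parametric rate. This suggests that conditional quantiles can be learned at that rate without any assumption on the margins.

Noh et al. [13] estimated conditional quantiles by quantile regression with copula weights, and Kraus and Czado [12] used a plug-in estimator. Rémillard et al. [14] proved that the two have the same Gaussian limit, for fixed covariates and levels in a compact subset of $(0,1)$. Empirical margins are known to be inefficient in general in copula models [8, 11, 15]. Efficient sieve estimators of a fixed smooth functional were obtained by Chen et al. [5] and, for Markov models and their conditional quantiles, by Chen et al. [6]. In practice, however, estimators are compared by their error at new covariate values, as in [12]. Results for a fixed functional do not determine such a risk. As we shall see, the pointwise efficiency bound is not even integrable for the most common copulas.

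We determine the best achievable out-of-sample coverage error for smooth, correctly specified copula families in fixed dimension. Under tail dependence, every estimator loses a factor $\log n$ relative to the parametric rate, and the estimators of [12, 13] lose a further constant factor. For Gaussian copulas the loss is $\log\log n$. The integral behind this last rate also governs the quadratic Wasserstein distance of a Gaussian sample; see Bobkov and Ledoux [4] and Berthet and Fort [2]. We are not aware of earlier minimax results for the risk considered here.

Section 2 introduces the risk, the assumptions and the estimators. Section 3 gives the minimax risk (Theorem 1), the risk of the two existing estimators (Theorem 2), the effect of tail dependence (Theorem 3), and explicit constants (Theorem 4).

## 2. Estimation of the conditional quantile function

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf X)$, and write $X_0=Y$. The margins $F=(F_0,\dots,F_d)$ are continuous and otherwise arbitrary. The copula is $C_\theta$, where $\theta$ belongs to a compact convex set $\Theta\subset\mathbb R^q$.

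### 2.1. The out-of-sample risk

Let $\mathcal H(y,\mathbf x)=P(Y\le y\mid \mathbf X=\mathbf x)$. An estimator $\hat Q(\alpha,\mathbf x)\in[-\infty,\infty]$ of the conditional quantile of level $\alpha$ has actual coverage $\mathcal H\{\hat Q(\alpha,\mathbf x),\mathbf x\}$. With $(Y,\mathbf X)$ independent of the sample, its risk is
$$
\mathcal R(\hat Q;\theta,F)=E\int_0^1\big[\mathcal H\{\hat Q(\alpha,\mathbf X),\mathbf X\}-\alpha\big]^2d\alpha .
$$
This loss is invariant under increasing transformations of the variables and requires no moments. If $\hat H(y,\mathbf x)$ is the Lebesgue measure of $\{\alpha:\hat Q(\alpha,\mathbf x)\le y\}$, then
$$
\mathcal R(\hat Q;\theta,F)\ge E\{\hat H(Y,\mathbf X)-\mathcal H(Y,\mathbf X)\}^2, \tag{1}
$$
with equality when $\hat Q$ is nondecreasing in $\alpha$.

To see this, fix the sample and $\mathbf x$, and let $G$ be the distribution function of the coverage at a uniform level. By rearrangement, the loss is at least $\int_0^1\{G^{-1}(\alpha)-\alpha\}^2d\alpha=\int_0^1\{G(t)-t\}^2dt$. Given $\mathbf X=\mathbf x$, the variable $\mathcal H(Y,\mathbf x)$ is uniform and $G\{\mathcal H(Y,\mathbf x)\}=\hat H(Y,\mathbf x)$ almost surely.

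### 2.2. Assumptions on the copula

We work on the logistic scale. Set $\Lambda(t)=1/(1+e^{-t})$ and $\lambda=\Lambda'=\Lambda(1-\Lambda)$, so that $e^{-|t|}/4\le\lambda(t)\le e^{-|t|}$. Let $Z_j=\Lambda^{-1}\{F_j(X_j)\}$. Denote by $p_\theta=e^{\ell_\theta}$ the density of $Z=(Z_0,\dots,Z_d)$, and put
$$
g_\theta(z)=P(Z_0\le z_0\mid \bar Z=\bar z),\qquad s_j(z)=\partial_j\ell_\theta(z)-(\lambda'/\lambda)(z_j),
$$
where $\bar z=(z_1,\dots,z_d)$ and $\partial_j=\partial/\partial z_j$. Thus $\mathcal H(Y,\mathbf X)=g_\theta(Z)$.

A dot denotes the gradient in $\theta$, and the index $\theta$ is often dropped. We write $|z|=\max_j|z_j|$ and $\langle z\rangle=1+|z|$. The positive constants $c,C$ may change from line to line.

A smooth function of $(\theta,z)$ is called *tempered* if it and each of its partial derivatives are bounded by a polynomial in $|z|$, uniformly in $\theta$. We assume the following.

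**(A1)** The function $\ell$ is tempered, $\theta\mapsto C_\theta$ is one-to-one, and $E(\dot\ell\dot\ell^\top)$ is nonsingular for every $\theta$.

**(A2)** For every $j$ and every partial derivative $D$ in $z$ of order $0$, $1$ or $2$, both $D\partial_jg$ and $E\{(Ds_j)^6\mid Z_j\}$ are bounded, uniformly in $\theta$.

Some smoothness is needed, since non-smooth copulas can allow faster estimation of the margins [7]. Call a family *uniformly smooth* if $\ell$ is tempered and each of its $z$-derivatives of positive order is bounded.

**Lemma 1.** *If $\ell$ is tempered, then $p(z)\le Ce^{-|z|/2}$, and $g$, $\log g$, $\log(1-g)$ and $\log\partial_0g$ are tempered. A uniformly smooth family satisfies (A2). A simplified regular vine of uniformly smooth pair copulas is uniformly smooth.*

*Proof.* On a cube of side $\langle z\rangle^{-C}$ around $z$, the oscillation of $\ell$ is bounded. This cube has probability at most $Ce^{-|z|}$, which gives the bound on $p$.

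Let $f(z)=\int p(z_0+t,\bar z)\,dt$, the integral being over $\mathbb R$, $(-\infty,0)$ or $(0,\infty)$. Since $f(z)\ge\exp(-C\langle z\rangle^C)$, every moment of the probability density $t\mapsto p(z_0+t,\bar z)/f(z)$ is polynomially bounded in $z$. The derivatives of $\log f$ are polynomials in expectations, under this density, of products of derivatives of $\ell$. So $\log f$ is tempered, and its $z$-derivatives are bounded in the uniformly smooth case.

Each of $\log g$, $\log(1-g)$, $\Lambda^{-1}(g)$ and $\log\partial_0g$ is a difference of such functions and $\ell$. This proves the claims on $g$ and (A2). Finally, the log-density of a vine copula is a sum of pair log-densities, evaluated at compositions of maps of the form $\Lambda^{-1}(g)$. □

**Examples.** The parameters range over compact subsets of the usual open parameter sets.

1. A density that is smooth and positive on $\Theta\times[0,1]^{d+1}$, such as the bivariate Frank density, is uniformly smooth.

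2. Clayton copulas with $\theta>0$ and bivariate Gumbel copulas with $\theta>1$ are uniformly smooth. Indeed, $x_j=-\log\Lambda(z_j)$ and $\log x_j$ have bounded derivatives. The Clayton log-density is affine in the $x_j$ and $\log(\sum_je^{\theta x_j}-d)$. The Gumbel log-density is affine in $x_j$, $\log x_j$, $\log A$, $\log(A+\theta-1)$ and $A=(x_0^\theta+x_1^\theta)^{1/\theta}$, where $\partial A/\partial x_j=(x_j/A)^{\theta-1}\le1$.

3. Student copulas with fixed degrees of freedom are uniformly smooth. Write the Student variables as $\sinh y_j$. The joint and marginal log-densities of $y$ have bounded derivatives. By the proof of Lemma 1, so does $y_j\mapsto z_j$. Its first derivative is bounded below, since it tends to the degrees of freedom at $\pm\infty$.

4. Gaussian copulas have a tempered $\ell$ and satisfy (A2). Let $w_j=\Phi^{-1}\{\Lambda(z_j)\}$. By Mills' ratio, each derivative of $w_j$ is $O(1/\langle w_j\rangle)$. Hence $|Ds_j|\le C\langle w\rangle/\langle w_j\rangle$, which has bounded moments given $w_j$. Moreover, $g=\Phi\{(w_0-\beta^\top\bar w)/\sigma\}$, where $\beta$ and $\sigma^2$ are the coefficient vector and the residual variance in the regression of $w_0$ on $\bar w$. So $|D\partial_jg|\le C/\langle w_j\rangle$.

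### 2.3. Plug-in and weighted quantile regression estimators

Let $\theta_n\in\Theta$ be a rank-based estimator satisfying the following condition.

**(A3)** Uniformly in $\theta$, $nE|\theta_n-\theta|^2=O(1)$ and $P(n^{1/2}|\theta_n-\theta|>\log n)=o(1/n)$.

Such an estimator exists under (A1): minimize the uniform distance from $C_\theta$ to the empirical copula $C_n$. Indeed, (A1) and compactness give $\|C_\theta-C_{\theta'}\|_\infty\ge c|\theta-\theta'|$. Kiefer's inequality [10], applied to the joint and marginal empirical distribution functions, gives $P(n^{1/2}\|C_n-C_\theta\|_\infty>x)\le Ce^{-cx^2}$.

Set $F_{nj}(x)=(n+1)^{-1}\sum_i\mathbb I(X_{ij}\le x)$ and
$$
T_{nj}=\Lambda^{-1}\big[\max\{F_{nj},1/(n+1)\}\big]\in[-\log n,\log n].
$$
Write $T_n(y,\mathbf x)=(T_{n0}(y),\dots,T_{nd}(x_d))$ and $\mathfrak c_\theta(z)=\partial_0g_\theta(z)/\lambda(z_0)$. The plug-in estimator $Q_{n,sp}$ and the weighted quantile regression estimator $Q_{n,wqr}$ are the generalized inverses in $y$ of
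$$
H_{n,sp}(y,\mathbf x)=g_{\theta_n}\{T_n(y,\mathbf x)\},\qquad
H_{n,wqr}(y,\mathbf x)=\frac{\sum_i\mathbb I(Y_i\le y)\,\mathfrak c_{\theta_n}\{T_n(Y_i,\mathbf x)\}}{\sum_i\mathfrak c_{\theta_n}\{T_n(Y_i,\mathbf x)\}} .
$$
These are the estimators studied in [14], with a convention for arguments outside the range of the sample. Any other convention changes the risk by $O(1/n)$, which does not affect Theorem 2.

### 2.4. A corrected plug-in estimator

Let $\mathbb T$ be the Hilbert space of $\eta=(b,h_0,\dots,h_d)$, with $b\in\mathbb R^q$ and $h_j$ locally absolutely continuous, such that
$$
\|\eta\|^2=b^\top b+\sum_j\int(h_j^2+h_j'^2)\lambda<\infty .
$$
The direction $\eta$ moves $\theta$ to $\theta+b$ and $z_j$ to $z_j+h_j(z_j)$. The corresponding score, derivative of $g$, and information are
$$
S_\theta\eta=b^\top\dot\ell+\sum_jS_jh_j,\qquad S_jh=h'(z_j)+h(z_j)\partial_j\ell ,
$$
$$
G_z(\eta)=b^\top\dot g(z)+\sum_j\partial_jg(z)h_j(z_j),\qquad I_\theta(\eta,\tilde\eta)=E_\theta(S_\theta\eta\,S_\theta\tilde\eta).
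$$

Put $\omega=\exp\{(\log\log n)^2\}$, which grows faster than every power of $\log n$. Set
$$
L=\log(n/\omega),\qquad L'=\log(n/\omega^2),\qquad m=1/\log n .
$$
Let $\mathbb T_n\subset\mathbb T$ consist of the $\eta$ whose $h_j$ are $C^4$ quintic splines with knots in $m\mathbb Z$, vanishing outside $[-L,L]$. Its dimension is $O(\log^2n)$.

**Algorithm 1** (Computing $\hat Q_n$)**.**

- Find $\hat\eta=(\hat b,\hat h)\in\mathbb T_n$ solving the linear system
$$
I_{\theta_n}(\hat\eta,\eta)=\frac1n\sum_{i=1}^n(S_{\theta_n}\eta)\{T_n(Y_i,\mathbf X_i)\},\qquad\eta\in\mathbb T_n. \tag{2}
$$
- If $\theta_n+\hat b\notin\Theta$ or $\max_j\|\hat h_j'\|_\infty\ge1$, replace $\hat\eta$ by $0$.
- Set $\hat T_j=T_{nj}+\hat h_j\circ T_{nj}$ and $\hat H_n=g_{\theta_n+\hat b}(\hat T_0,\dots,\hat T_d)$.
- Let $\hat Q_n(\alpha,\mathbf x)=\inf\{y:\hat H_n(y,\mathbf x)\ge\alpha\}$.

The system (2) is positive definite by Lemma 2, and the estimated quantiles do not cross. The construction is Le Cam's one-step method, applied jointly to the parameter and the margins. A rank-based one-step estimator of a Gaussian copula parameter was given by Segers et al. [16].

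## 3. Asymptotic behavior of the risk

Conditions (A1)–(A3) hold throughout this section. The norm and inner product of $L^2(p_\theta)$, and of $L^2(\lambda)$ for functions of one coordinate, are written $\|\cdot\|_2$ and $(\cdot,\cdot)$. The symbol $\tilde O(x)$ means $O\{x(\log n)^C\}$.

Let $e_t(x)=\{\mathbb I(x\le t)-\Lambda(t)\}/\lambda(t)$, so that $\|e_t\|_2^2=1/\lambda(t)$. Define
$$
\psi_z=\sum_j\partial_jg(z)\,e_{z_j}(Z_j),\qquad W(z)=\|\psi_z\|_2^2,
$$
$$
V(z)=\sup_{\eta\ne0}\frac{G_z(\eta)^2}{I(\eta,\eta)},\qquad J(z)=\sum_j\frac{\{\partial_jg(z)\}^2}{\lambda(z_j)} .
$$
Here $V$ is the pointwise efficiency bound, and $W\le(d+1)J$ is the variance caused by the empirical margins. The risks will be expressed through
$$
\kappa_n(\theta)=E\{V(Z);|Z|\le\log n\},\qquad\kappa_n^{pl}(\theta)=E\{W(Z);|Z|\le\log n\}.
$$
Finally, let $\tau_n$ be the supremum of $|D\partial_jg_\theta(z)|$ over $\theta$, over $j$ and $D$ as in (A2), and over $z$ with $|z_j|\ge\frac12\log n$. The boundary term is
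$$
\rho_n=\tau_n^2(\log\log n)^2=O\{(\log\log n)^2\}.
$$

### 3.1. Properties of the information

Put $a(h)=h'+h\lambda'/\lambda$, so that $S_jh=a(h)+hs_j$. The next lemma is essentially classical; see [3, Section 4.7] and [16, Lemma 2.4].

**Lemma 2.** *The map $a$ is an isomorphism from $\{h:\int(h^2+h'^2)\lambda<\infty\}$ onto the centered functions in $L^2(\lambda)$, and $h(t)=(a(h),e_t)$. Moreover, uniformly in $\theta$,*
$$
E(S\eta\mid Z_j)=a(h_j)(Z_j),\qquad I(\eta,\eta)\asymp\|\eta\|^2,\qquad V\asymp|\dot g|^2+J .
$$

*Proof.* Both $h\lambda$ and its derivative $a(h)\lambda$ are integrable. So $\lambda(t)h(t)=\int_{-\infty}^ta(h)\lambda=-\int_t^\infty a(h)\lambda$. Conversely, define $h$ by this formula from a centered function $a$. Then
$$
|h(t)|\lambda(t)^{1/2}\le C\int e^{-|x-t|/2}|a(x)|\lambda(x)^{1/2}dx,
$$
and Young's inequality gives $\|h\|_2\le C\|a\|_2$.

Since the margins of $Z$ are logistic for every $\theta$, we have $E(\dot\ell\mid Z_j)=0$ and $E(s_j\mid Z_j)=0$. For $k\ne j$, the function $S_kh=\partial_k(hp)/p$ has conditional mean zero given $Z_j$ when $h$ has compact support. This extends to all $h$ because $S$ is bounded, by (A2). The conditional expectation formula follows.

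That formula gives $\|a(h_j)\|_2\le\|S\eta\|_2$, and hence $\|b^\top\dot\ell\|_2\le C\|S\eta\|_2$. So $I(\eta,\eta)$ is equivalent to $b^\top b+\sum_j\|a(h_j)\|_2^2$. For this last form, the squared dual norm of $G_z$ is $\dot g^\top\dot g+J$. □

Let $\eta_z$ and $\zeta_{j,t}$ be the Riesz representers, for the inner product $I$, of $G_z$ and of $\eta\mapsto h_j(t)$. Then $V(z)=I(\eta_z,\eta_z)$. Let $\Pi_n$ be the $I$-orthogonal projection onto $\mathbb T_n$, and set $V_n(z)=I(\Pi_n\eta_z,\Pi_n\eta_z)$.

The following lemma shows that information about a margin at depth $|t|$ in the tails comes from comparable depths. Its proof adapts the exponential weight method of Agmon [1].

**Lemma 3.** *There is $\varepsilon>0$ such that, for all $\theta$, $j$ and $t$, the representer $\zeta_{j,t}=(b,h)$ satisfies*
$$
e^{2\varepsilon|t|}|b|^2+\sum_k\int e^{2\varepsilon||x|-|t||}(h_k^2+h_k'^2)(x)\lambda(x)\,dx\le C/\lambda(t), \tag{3}
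$$
$$
h_k''=f_k-\mathbb I(k=j)\,\delta_t/\lambda(t),\qquad\|f_k\|_2^2\le C/\lambda(t), \tag{4}
$$
*where $\delta_t$ is the Dirac mass. Furthermore, $\|\eta_z-\Pi_n\eta_z\|^2=o(1)V(z)$, uniformly in $\theta$ and $|z|\le L'$.*

*Proof.* For $k\ne j$, let $f(t)=P(|Z_k|>x\mid Z_j=t)$. Then $f'(t)=E\{s_j\mathbb I(|Z_k|>x)\mid Z_j=t\}$, so $|f'|\le Cf^{1/2}$. Hence $f\ge f(t)/4$ on an interval of length $cf(t)^{1/2}$ around $t$. It follows that $cf(t)^{3/2}\lambda(t)\le P(|Z_k|>x)\le2e^{-x}$. Thus $f(t)\le Ce^{-2(x-|t|)/3}$, and
$$
E\{e^{(|Z|-|Z_j|)/2}\mid Z_j\}\le C. \tag{5}
$$

Let $\chi(x)=\exp\{\varepsilon\min(||x|-|t||,N)\}$ with $\varepsilon\le1/16$, and write $\chi\eta=(\chi(0)b,\chi h_0,\dots,\chi h_d)$. We have $S_k(\chi h)=\chi S_kh+\chi'h$ and $|\chi'|\le\varepsilon\chi$. Also, $|\chi(x)/\chi(y)-1|\le C\varepsilon e^{||x|-|y||/8}$. Expanding the product of the scores gives
$$
|I(\chi\eta,\chi^{-1}\eta)-I(\eta,\eta)|\le C\varepsilon E\Big[e^{|Z|/8}|b^\top\dot\ell|+\sum_ke^{(|Z|-|Z_k|)/8}\{|h_k'|+|h_k|(1+|s_k|)\}\Big]^2 .
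$$
By (5) and (A2), the right side is at most $C\varepsilon\|\eta\|^2$. Apply this to $\eta=\chi\zeta_{j,t}$, with $\varepsilon$ small. Since $\chi(t)=1$, Lemma 2 gives
$$
c\|\chi\zeta_{j,t}\|^2\le I(\chi^2\zeta_{j,t},\zeta_{j,t})=(\chi h_j)(t)\le C\lambda(t)^{-1/2}\|\chi\zeta_{j,t}\| .
$$
Letting $N\to\infty$ proves (3).

For a test function $\varphi$ placed in coordinate $k$, the equation defining $\zeta_{j,t}$ reads
$$
\int a(h_k)(\varphi\lambda)'+\int E(s_kS\zeta_{j,t}\mid Z_k=\cdot)\,\varphi\lambda=\mathbb I(k=j)\varphi(t).
$$
So $a(h_k)'=E(s_kS\zeta_{j,t}\mid Z_k=\cdot)-\mathbb I(k=j)\delta_t/\lambda(t)$. The conditional expectation has norm at most $C\|\zeta_{j,t}\|$, which proves (4). The same arguments give (3) and (4) for the representers of the coordinates of $b$, with $t=0$ and no Dirac mass.

Now let $|t|\le L'$. Multiply each $h_k$ by a smooth cutoff equal to $1$ on $[-L+2,L-2]$ and to $0$ outside $[-L+1,L-1]$. By (3), the squared error is $O\{\omega^{-2\varepsilon}/\lambda(t)\}$, and (4) is preserved.

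Replace the resulting function $h$ by $\tilde h(x)=\sum_lh(lm)B(x/m-l)$, where $B$ is the centered quintic B-spline. The values $\tilde h(x)$ and $\tilde h'(x)$ are weighted averages of $h$ and of $h'$ over $[x-4m,x+4m]$. Their errors are therefore bounded by the variations of $h$ and of $h'$ on this interval. By (3) and (4), the squared norm of the error is $O\{m/\lambda(t)\}$.

Finally, $\eta_z$ is the combination of these representers with coefficients $\partial_jg(z)$ and $\dot g(z)$. Since $V\asymp|\dot g|^2+J$, the last claim follows. □

### 3.2. The minimax risk

For $\theta$ in the interior of $\Theta$, let $B_n=\{\theta'\in\Theta:|\theta'-\theta|\le n^{-1/3}\}$ and
$$
\mathcal R_n^*(\theta)=\inf_{\hat Q}\ \sup_{\theta'\in B_n,\,F}\mathcal R(\hat Q;\theta',F).
$$
The infimum is over all estimators, rank-based or not.

**Theorem 1.** *Assume (A1)–(A3), and let $\theta$ be interior to $\Theta$. Then*
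$$
n\mathcal R_n^*(\theta)=\{1+o(1)\}\kappa_n(\theta)+O(\rho_n).
$$
*The same expansion holds for $n\sup_{\theta'\in B_n,F}\mathcal R(\hat Q_n;\theta',F)$, where $\hat Q_n$ is given by Algorithm 1.*

*Proof.* We use (1) throughout.

*Step 1: the boundary layer.* Set
$$
r(t)=\min[1,\{n\lambda(t)\}^{-1/2}],\qquad\bar r(t)=r(t)\{1+(|t|-\log n)_+\}.
$$
Let $\tau(t)=\tau_n$ if $|t|\ge1+\frac12\log n$, and $\tau(t)=1$ otherwise. Recall that $P(|Z|>L')\le Ce^{-L'}$. Splitting the range of $|Z_j|$ at $1+\frac12\log n$ and at $L'$, we get
$$
nE\{\tau(Z_j)^2\bar r(Z_j)^2;|Z|>L'\}\le Cn^{1/2}e^{-L'}+C\tau_n^2(1+\log n-L')=o(1)+O(\rho_n). \tag{6}
$$
Since $|\partial_jg(z)|\le C\tau(z_j)$, replacing $\log n$ by $L'$ in the definition of $\kappa_n$ or $\kappa_n^{pl}$ changes it by $o(1)+O(\rho_n)$. Additive terms $o(1)$ are harmless, because $\partial_0g>0$ implies $\kappa_n\ge c$.

We also record some bounds on $\mathbb T_n$. Let $M(z)=1+\sum_j\lambda(z_j)^{-1/2}\mathbb I(|z_j|\le L)$. Then $M\le C(n/\omega)^{1/2}$ and $E\{\langle Z\rangle^CM(Z)^2\}=\tilde O(1)$. By Lemma 2 and Markov's inequality for polynomials, every $\eta\in\mathbb T_n$ satisfies
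$$
h_j^{(k)}(t)=\tilde O\{\lambda(t)^{-1/2}\|\eta\|\},\qquad 0\le k\le4. \tag{7}
$$
Hence $S_\theta\eta$ and its derivatives of order at most two in $(\theta,z)$ are $\tilde O\{\langle z\rangle^CM(z)\|\eta\|\}$. In particular, on $\mathbb T_n$,
$$
I_{\theta'}(\eta,\tilde\eta)-I_\theta(\eta,\tilde\eta)=\tilde O(|\theta'-\theta|\,\|\eta\|\,\|\tilde\eta\|). \tag{8}
$$

*Step 2: the lower bound.* To $\eta=(b,h)\in\mathbb T_n$, associate the parameter $\theta+b$ and the margins $\Lambda\{x+h_j(x)\}$. The density of an observation and the target function are then
$$
p^\eta(z)=p_{\theta+b}\{z+h(z)\}\prod_j\{1+h_j'(z_j)\},\qquad\mathcal H^\eta(z)=g_{\theta+b}\{z+h(z)\}.
$$
Let the coordinates of $\eta$ in an $I$-orthonormal basis be independent, with density $\gamma_n^{-1}\cos^2\{\pi x/(2\gamma_n)\}$ on $[-\gamma_n,\gamma_n]$, where $\gamma_n=n^{-1/2}\log n$. On the support of this prior, $\|\eta\|=\tilde O(n^{-1/2})$. So $\theta+b\in B_n$, and $h_j,h_j'=\tilde O(\omega^{-1/2})$ by (7). The margins are therefore valid for large $n$, and $p^\eta/p_\theta=1+\tilde O(\omega^{-1/2})$ on $\{|z|\le4\log n\}$.

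Let $v\in\mathbb T_n$ with $I(v,v)=1$. The score $\partial_v\log p^\eta$ differs from $S_\theta v$ by $\tilde O\{\omega^{-1/2}\langle z\rangle^CM(z)\}$. The region $|z|>4\log n$ contributes $\tilde O(n^{-3})$ to its second moment. Thus the Fisher information $\mathcal I_\eta(v)$ of one observation in direction $v$ is $1+o(1)$, uniformly. Similarly, $\partial_v\mathcal H^\eta(z)=G_z(v)+\tilde O\{\omega^{-1/2}M(z)\}$ for $|z|\le L'$.

The prior has information $\pi^2/\gamma_n^2=o(n)$ in direction $v$. The van Trees inequality [9] states that, for any estimator $\hat H$,
$$
E\{\hat H(z)-\mathcal H^\eta(z)\}^2\ge\frac{\{E\,\partial_v\mathcal H^\eta(z)\}^2}{nE\,\mathcal I_\eta(v)+\pi^2/\gamma_n^2},
$$
where the expectations include the prior. Choose $v$ proportional to $\Pi_n\eta_z$, so that $G_z(v)^2=V_n(z)\le CM(z)^2$. By Lemma 3, $n$ times the right side is at least $\{1-o(1)\}V(z)-\tilde O\{\omega^{-1/2}M(z)^2\}$. The prior does not depend on $z$, so we may integrate over $|z|\le L'$. Together with Step 1, this proves the lower bound.

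*Step 3: a good event.* In Steps 3–6, the true parameter is any point of $B_n$. We still call it $\theta$, and all bounds are uniform. Let $P_n$ be the empirical measure of the sample on the scale of $Z$. Let $t+\Delta_j(t)$ be the value of $T_{nj}$ at a point whose true logit is $t$.

There is an event $\mathcal E$ of probability $1-o(1/n)$ on which:

- $|\theta_n-\theta|\le n^{-1/2}\log n$, and every observation has $|Z|\le4\log n$;
- $|P_n\mathbb I(Z_j\le t)-\Lambda(t)|\le C(\log n)[\{\lambda(t)/n\}^{1/2}+1/n]$ for all $j$ and $t$;
- $P_nS\eta=\tilde O(n^{-1/2}\|\eta\|)$ for all $\eta\in\mathbb T_n$.

The second property follows from Bernstein's inequality at the points $\Lambda^{-1}(k/n)$ and monotonicity. The third follows from Bernstein's inequality for the scores of an orthonormal basis, restricted to $|Z|\le4\log n$, where they are $\tilde O(n^{1/2})$. Since the loss is at most one, $\mathcal E^c$ contributes $o(1/n)$ to the risk.

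On $\mathcal E$, for $|t|\le4\log n$,
$$
\Delta_j(t)=\tilde O\{r(t)\},\qquad\Delta_j(t)=\mathbb I(|t|\le\log n)P_ne_t(Z_j)+\tilde O\{r(t)^2\}. \tag{9}
$$
When $n\lambda(t)\ge\log^3n$, this is Taylor's formula for $\Lambda^{-1}$. Otherwise all the terms, and $1/r(t)$, are $\tilde O(1)$. Counting the observations in unit intervals also gives $P_nr(Z_j)^2=\tilde O(1/n)$ and $P_nM^2=\tilde O(1)$.

*Step 4: expansion of $\hat\eta$.* Fix $\eta\in\mathbb T_n$ with $\|\eta\|=1$. The second derivatives of $S\eta$ are $\tilde O\{(n/\omega)^{1/2}\}$ on $|z|\le4\log n$. So, on $\mathcal E$, the right side of (2) equals
$$
P_nS\eta+(\theta_n-\theta)^\top P_n\dot S\eta+\sum_jP_n\{\Delta_j(Z_j)\,\partial_jS\eta\}+\tilde O\{(n\omega)^{-1/2}\}. \tag{10}
$$
By the Cauchy–Schwarz inequality, this is $\tilde O(n^{-1/2})$. Hence $\|\hat\eta\|=\tilde O(n^{-1/2})$ on $\mathcal E$. For large $n$, the algorithm therefore does not reset $\hat\eta$ on this event.

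Write $\tilde O_2$ for a bound on the root mean square over $\mathcal E$. Differentiating $E_\theta S_\theta\eta=0$ gives $E\dot S\eta=-E(\dot\ell\,S\eta)$. So the second term of (10) is $-I\{\eta,(\theta_n-\theta,0)\}+\tilde O_2(1/n)$.

By (9), the $j$th summand of the third term is, up to $\tilde O\{(n\omega)^{-1/2}\}$, the V-statistic with kernel
$$
k(z,z')=\partial_jS\eta(z)\,\mathbb I(|z_j|\le\log n)\,e_{z_j}(z_j').
$$
Its diagonal part is $\tilde O\{(n\omega)^{-1/2}\}$, since $|e_t(t)|\le4nr(t)^2$ for $|t|\le\log n$. For an independent copy $Z'$ of $Z$, we have $Ek(z,Z')=0$ and $Ek(Z,Z')^2=\tilde O(n/\omega)$. The Hoeffding decomposition shows that the V-statistic equals $P_n\bar k+\tilde O_2\{(n\omega)^{-1/2}\}$, where $\bar k(z_j')=Ek(Z,z')$.

By Lemma 2 and integration by parts, for compactly supported $h$,
$$
(\bar k,a(h))=E\{h(Z_j)\partial_jS\eta;|Z_j|\le\log n\}=-(S\eta,S_jh)+\tilde O(\omega^{-1/2})\|h\|_2 .
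$$
The error term comes from $E\{(\partial_jS\eta)^2;|Z_j|>\log n\}=\tilde O(1/\omega)$.

For any $\eta\in\mathbb T$, let $\mathcal A_j\eta$ be the centered function of $Z_j$ such that $(\mathcal A_j\eta,a(h))=(S\eta,S_jh)$ for all $h$. By Lemma 2, $\mathcal A=\sum_j\mathcal A_j$ is bounded from $\mathbb T$ to $L^2(p)$. We have just shown that $\|\bar k+\mathcal A_j\eta\|_2=\tilde O(\omega^{-1/2})$. Using (8) to replace $I_{\theta_n}$ by $I$, we obtain, for each nonrandom $\eta\in\mathbb T_n$,
$$
I\{\hat\eta+(\theta_n-\theta,0),\eta\}=P_n(S-\mathcal A)\eta+\tilde O_2\{(n\omega)^{-1/2}\|\eta\|\}. \tag{11}
$$

*Step 5: the risk on $|z|\le L'$.* By (7), (9) and Taylor's formula, the error of $\hat H_n$ at a point with true logits $z$ is, on $\mathcal E$,
$$
P_n\psi_z+G_z\{\hat\eta+(\theta_n-\theta,0)\}+\tilde O\Big\{\sum_jr(z_j)^2\Big\}. \tag{12}
$$
The middle term is given by (11) with $\eta=\Pi_n\eta_z$. Moreover, $\mathcal A\eta_z=\psi_z$, because
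$$
(S\eta_z,S_jh)=\partial_jg(z)h(z_j)=(\partial_jg(z)e_{z_j},a(h)).
$$
So the linear part of (12) is
$$
P_n\{\psi_z+(S-\mathcal A)\Pi_n\eta_z\}=P_n\{S\eta_z-(S-\mathcal A)(\eta_z-\Pi_n\eta_z)\}.
$$
By Lemma 3, its second moment is $\{1+o(1)\}V(z)/n$, uniformly. The squared remainders integrate over $|z|\le L'$ to $\tilde O\{1/(n\omega)\}$. This region therefore contributes at most $\{1+o(1)\}E\{V(Z);|Z|\le L'\}/n$ to the risk.

*Step 6: the risk on $|z|>L'$.* We may discard the region $|z|>4\log n$. Let $N$ be binomial with mean $\mu$, and let $\max(N,1)\le N'\le N+1$. Then
$$
E\log^2(N'/\mu)\le C/\mu\ \text{ if }\mu\ge1,\qquad E\log^2(N'/\mu)\le C(1+\log^2\mu)\ \text{ if }\mu<1.
$$
For the first bound, use $|\log(N'/\mu)|\le2|N'-\mu|/\mu$ on $\{N\ge\mu/2\}$, and $P(N<\mu/2)\le e^{-\mu/8}$. The second is immediate. Applying these bounds to the counts on each side of $t$ gives $E\Delta_j(t)^2\le C\bar r(t)^2$.

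For $|t|\le L+1$, equation (11) with $\eta=\Pi_n\zeta_{j,t}$ gives $E\{\hat h_j(t)^2;\mathcal E\}\le Cr(t)^2$. In the same range, $\hat h_j\{t+\Delta_j(t)\}-\hat h_j(t)=\tilde O\{r(t)^2\}=O\{r(t)\}$. For $|t|>L+1$, the correction vanishes on $\mathcal E$. So the error $\hat\Delta_j(t)$ of $\hat T_j$ satisfies $E\{\hat\Delta_j(t)^2;\mathcal E\}\le C\bar r(t)^2$.

On $\mathcal E$, monotonicity shows that a coordinate with $|t|\ge1+\frac12\log n$ has an estimate of the same sign and of modulus at least $\frac12\log n$. Changing the arguments of $g$ one at a time gives
$$
|\hat H_n-\mathcal H|\le\tilde O(n^{-1/2})+C\sum_j\tau(z_j)|\hat\Delta_j(z_j)| . \tag{13}
$$
By (6), this region contributes $\{o(1)+O(\rho_n)\}/n$.

*Step 7: uniformity.* By Lemma 3, we may replace $V$ by $V_n$ in the bound of Step 5. Move the parameter to the center of $B_n$. The form $I$ on $\mathbb T_n$ and the density $p$ on $|z|\le L'$ change by factors $1+\tilde O(n^{-1/3})$, by (8) and (A1). The functional $G_z$ changes by $\tilde O\{n^{-1/3}M(z)\}$ in norm. So $E\{V_n(Z);|Z|\le L'\}$ changes by $o(1)$, and the upper bound matches the lower bound. □

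**Remark 1.** The lower bound uses only margins whose logits converge uniformly to the identity, together with four derivatives. Knowing that the margins are smooth in this sense does not reduce the risk.

### 3.3. Risk of the plug-in and weighted estimators

The pointwise equivalence found in [14] has the following global counterpart.

**Theorem 2.** *Under the assumptions of Theorem 1, for $\hat Q=Q_{n,sp}$ or $\hat Q=Q_{n,wqr}$ and for all continuous margins,*
$$
n\mathcal R(\hat Q;\theta,F)=\kappa_n^{pl}+O\{1+(\kappa_n^{pl})^{1/2}+\rho_n\}.
$$

*Proof.* For $Q_{n,sp}$, use (12) and (13) with $\hat\eta=0$. The term $P_n\psi_z$ has second moment $W(z)/n$. Its fourth moment is $O\{M(z)^4/n^2\}$ for $|z|\le L'$, so the restriction to $\mathcal E$ is negligible. By (A3), the integrated second moment of $(\theta_n-\theta)^\top\dot g$ is $O(1/n)$. The triangle inequality and Step 1 give the result.

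For $Q_{n,wqr}$, define
$$
\Gamma_\theta(z)=g(-\log n,\bar z)+1-g(\log n,\bar z)+\int_{-\log n}^{\log n}\frac{(|\partial_0g|+|\partial_0^2g|)(t,\bar z)}{n\lambda(t)}\,dt .
$$
Let $t_i=\Lambda^{-1}\{i/(n+1)\}$ and $\Sigma_k=(n+1)^{-1}\sum_{i\le k}\mathfrak c(t_i,\bar z)$. This is a Riemann sum in the variable $u=\Lambda(t)$. On $[1/(n+1),n/(n+1)]$, its error is at most the variation of the integrand divided by $n+1$. Including the end terms, we get $|\Sigma_k-g(t_k,\bar z)|\le C\Gamma_\theta(z)$ and $|\Sigma_n-1|\le C\Gamma_\theta(z)$. Since $|\Sigma_k/\Sigma_n-\Sigma_k|\le|1-\Sigma_n|$,
$$
|H_{n,wqr}-H_{n,sp}|\le C\,\Gamma_{\theta_n}(T_n).
$$

Because $\partial_0^2g=\partial_0g\,\partial_0\ell$, the variable $\Gamma_\theta(Z)$ is the conditional expectation, given $\bar Z$, of
$$
\mathbb I(|Z_0|>\log n)+\mathbb I(|Z_0|\le\log n)\frac{1+|\partial_0\ell|}{n\lambda(Z_0)} .
$$
Jensen's inequality and (A2) give $E\Gamma_\theta(Z)^2=O(1/n)$.

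On $\mathcal E$ and for $|z|\le L'$, estimation moves the arguments by $\tilde O(1/\omega)$. Lemma 1 then gives $\Gamma_{\theta_n}(T_n)\le2\Gamma_\theta(z)$. For $L'<|z|\le4\log n$, the difference $\Gamma_{\theta_n}(T_n)-\Gamma_\theta(z)$ obeys the bound (13) with $\Delta_j$ in place of $\hat\Delta_j$, because $\int_{-\log n}^{\log n}\{n\lambda(t)\}^{-1}dt\le C$. So the integrated squared difference between the two estimators is $O(1/n)$ on the first region and $O\{(1+\rho_n)/n\}$ on the second. □

### 3.4. The effect of tail dependence

Say that $Y$ is *tail dependent* with $X_k$, where $k\ge1$, if
$$
\liminf_{t\to\infty}e^tP(|Z_0|>t,|Z_k|>t)>0 .
$$
This holds whenever their copula has a positive tail dependence coefficient in one of its four corners. Define
$$
\nu_j(t)=E\{(\partial_jg)^2\mid Z_j=t\},\qquad\iota_j(t)=E(s_j^2\mid Z_j=t),\qquad K_n=\sum_j\int_{-\log n}^{\log n}\nu_j(t)\,dt .
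$$

**Theorem 3.** *Under the assumptions of Theorem 1:*

*(a) $\kappa_n\asymp1+K_n=O(\log n)$.*

*(b) If $Y$ is tail dependent with some covariate, then $\mathcal R_n^*(\theta)\asymp(\log n)/n$, and $\hat Q_n$ attains $\mathcal R_n^*(\theta)$ up to a factor $1+o(1)$. For $\hat Q=Q_{n,sp}$ or $\hat Q=Q_{n,wqr}$,*
$$
1<\liminf_{n}\frac{\mathcal R(\hat Q;\theta,F)}{\mathcal R_n^*(\theta)}\le\limsup_{n}\frac{\mathcal R(\hat Q;\theta,F)}{\mathcal R_n^*(\theta)}<\infty .
$$

*(c) If $K_n\to\infty$ and $\iota_j(t)\to0$ as $|t|\to\infty$ for every $j$, then $\kappa_n\sim\kappa_n^{pl}\sim K_n$.*

*Proof.* (a) We have $E\{1/\lambda(Z_j);|Z_j|\le\log n<|Z|\}\le4nP(|Z|>\log n)\le C$. Hence $E\{J(Z);|Z|\le\log n\}=K_n+O(1)$. Now use Lemma 2 and the boundedness of $\nu_j$.

(b) We first show that $K_n\ge c\log n$. Let $A=\{t<|Z_0|\le t+N\}$ and $B=\{|Z_k|>t\}$. For a large fixed $N$ and all large $t$, we have $P(A\cap B)\ge ce^{-t}$. Since $\partial_0g$ is the conditional density of $Z_0$, two applications of Jensen's inequality give
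$$
e^{-t}\int_{t<|x|\le t+N}\nu_0(x)\,dx\ge E\{(\partial_0g)^2;A\}\ge\frac{E\{P(A\mid\bar Z)^3;B\}}{(2N)^2}\ge\frac{P(A\cap B)^3}{(2N)^2P(B)^2}\ge ce^{-t}.
$$
Summing over consecutive intervals gives $K_n\asymp\log n$. In particular, $\rho_n=o(\kappa_n)$ and $\kappa_n^{pl}=O(\kappa_n)$. By Theorems 1 and 2, it remains to prove that $\kappa_n^{pl}-\kappa_n\ge c\log n$.

Let $\eta^\circ=(b,h)=\sum_j\partial_jg(z)\zeta_{j,z_j}$ and $V^\circ(z)=\|S\eta^\circ\|_2^2\le CJ(z)$. Lemma 2 gives $(\psi_z,S\eta)=I(\eta^\circ,\eta)$ for all $\eta$. Thus $S\eta^\circ$ is the projection of $\psi_z$ onto $S\mathbb T$, and
$$
W-V^\circ=\|S\eta^\circ-\psi_z\|_2^2,\qquad|V^{1/2}-(V^\circ)^{1/2}|\le C|\dot g| . \tag{14}
$$
We show that the Dirac mass in (4) keeps $W-V^\circ$ away from zero.

Fix $z$ and $j$. Since $E(s_j\mid Z_j)=0$,
$$
f(t):=E\{(S\eta^\circ-\psi_z)s_j\mid Z_j=t\}=h_j(t)\iota_j(t)+E(Rs_j\mid Z_j=t),
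$$
where $R=b^\top\dot\ell+\sum_{k\ne j}\{S_kh_k-\partial_kg(z)e_{z_k}(Z_k)\}$. By (A2), the functions $R$, $\partial_jR$ and $\partial_j^2R$ have norms $O\{J(z)^{1/2}\}$. In the sense of distributions,
$$
\frac d{dt}E(U\mid Z_j=t)=E(\partial_jU+Us_j\mid Z_j=t) \tag{15}
$$
whenever $U$ is smooth in $z_j$ and the terms are integrable.

Apply (15) twice and use the sixth moments in (A2). It follows that $\iota_j,\iota_j',\iota_j''$ are bounded, and that the second derivative of $E(Rs_j\mid Z_j=\cdot)$ has norm $O\{J(z)^{1/2}\}$. By (4),
$$
f''=\tilde f-\frac{\partial_jg(z)\,\iota_j(z_j)}{\lambda(z_j)}\,\delta_{z_j},\qquad\|\tilde f\|_2^2\le CJ(z),\qquad\|f\|_2^2\le C(W-V^\circ)(z).
$$
Test this identity against $\varphi\{(t-z_j)/\epsilon\}$, where $0<\epsilon\le1$ and $\varphi$ is a fixed smooth bump with $\varphi(0)=1$. The Cauchy–Schwarz inequality yields
$$
\frac{\{\partial_jg(z)\}^2\iota_j(z_j)^2}{\lambda(z_j)}\le C\epsilon J(z)+C\epsilon^{-3}(W-V^\circ)(z).
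$$
Integrate over $|z|\le\log n$, as in (a), and use (14). With integrals taken over $[-\log n,\log n]$,
$$
\sum_j\int\nu_j\iota_j^2\le C+C\epsilon\log n+C\epsilon^{-3}\big\{\kappa_n^{pl}-\kappa_n+C(\log n)^{1/2}\big\}. \tag{16}
$$

We now bound the left side of (16) from below. For $j\ge1$, we have $\partial_jg(z)=\mathrm{Cov}\{\mathbb I(Z_0\le z_0),s_j\mid\bar Z=\bar z\}$, so $\nu_j\le\iota_j$.

For $j=0$, let $u(t)=E(\partial_0g\mid Z_0=t)$. Then $0\le u\le C$ and $\nu_0\le Cu$. By (15),
$$
u'(t)=-\tanh(t/2)\,u(t)+2E(s_0\,\partial_0g\mid Z_0=t).
$$
Integrating separately over $[1,\log n]$ and $[-\log n,-1]$ gives $\int u\le C+C\int(\nu_0\iota_0)^{1/2}$. By Hölder's inequality and the boundedness of $\nu_j$,
$$
c\log n\le K_n\le C+C\sum_j\int(\nu_j\iota_j)^{1/2}\le C+C(\log n)^{3/4}\Big(\sum_j\int\nu_j\iota_j^2\Big)^{1/4}.
$$
So the left side of (16) is at least $c\log n$. Taking $\epsilon$ small and fixed proves (b).

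(c) Define $\eta=(0,h)$ by $a(h_j)=\partial_jg(z)e_{z_j}$. Then $S\eta=\psi_z+N_z$ with $N_z=\sum_jh_js_j$, and $G_z(\eta)=(\psi_z,S\eta)=J(z)$. Consequently, both $W(z)$ and $I(\eta,\eta)$ equal $J(z)+O\{J(z)^{1/2}\|N_z\|_2\}$.

Since $(e_x,e_t)^2=e^{-|x-t|}/\{\lambda(x)\lambda(t)\}$,
$$
\|N_z\|_2^2\le C\sum_j\frac{\{\partial_jg(z)\}^2}{\lambda(z_j)}\int_{\mathbb R}e^{-|x-z_j|}\iota_j(x)\,dx .
$$
The integral of this bound against $p$ over $|z|\le\log n$ is $o(K_n)$. Hence $\kappa_n^{pl}\sim K_n$. Finally, $V\ge2G_z(\eta)-I(\eta,\eta)$, while $V^{1/2}\le W^{1/2}+C|\dot g|$ by (14). So $\kappa_n\sim K_n$. □

Part (b) applies to the Clayton, Gumbel and Student families of Section 2.2. It also applies to vines of uniformly smooth pair copulas that satisfy (A1), as soon as a tail dependent pair in the first tree contains the response.

### 3.5. Explicit constants

For the Clayton copula $C_\theta(\mathbf u)=(\sum_ju_j^{-\theta}-d)^{-1/\theta}$, put $\gamma=1/\theta$. Let $\xi=(\xi_0,\dots,\xi_d)$ be uniform on the simplex, and set
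$$
\mu=E\xi_0^\gamma,\qquad g_0=-(\gamma+d)\xi_0(1-\xi_0)^{\gamma+d},\qquad g_j=-\frac{g_0\,\xi_j}{1-\xi_0}\quad(j\ge1).
$$
For $t\in\mathbb R$, let $s=\gamma/2+\mathrm it$ and $v(t)=(g_j\xi_j^s)_{j=0}^d$. Let $\mathbf I(t)$ be the $(d+1)\times(d+1)$ matrix with entries
$$
\mathbf I_{jj}(t)=|s|^2+\frac{(1+\gamma)d}{\gamma+d+2},\qquad\mathbf I_{jk}(t)=-\frac{|\Gamma(2+s)|^2}{(\gamma+d+2)\Gamma(1+\gamma)}\quad(j\ne k),
$$
where $\Gamma$ now denotes Euler's function. Define
$$
k_{opt}=\frac{\theta}{2\pi\mu}\int_{\mathbb R}E\{v(t)^*\mathbf I(t)^{-1}v(t)\}\,dt,
$$
$$
k_{pl}=\frac{\theta^2}{\mu}E\Big\{\sum_jg_j^2\xi_j^\gamma+\sum_{j\ne k}g_jg_k(\xi_j^{-1}+\xi_k^{-1})^{-\gamma}\Big\}.
$$

**Theorem 4.** *Under the assumptions of Theorem 1, let $\hat Q$ be $Q_{n,sp}$ or $Q_{n,wqr}$.*

*(a) If the copula density is smooth and positive on $\Theta\times[0,1]^{d+1}$, then $n\mathcal R_n^*(\theta)\to EV(Z)\in(0,\infty)$.*

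*(b) For a Gaussian copula, with $\beta\ne0$ and $\sigma$ as in Example 4,*
$$
\mathcal R_n^*(\theta)\sim\mathcal R(\hat Q;\theta,F)\sim\frac{\beta^\top\beta}{2\pi\sqrt3\,\sigma^2}\,\frac{\log\log n}{n}.
$$

*(c) For a Clayton copula with $\theta>0$, we have $0<k_{opt}<k_{pl}$ and*
$$
\mathcal R_n^*(\theta)\sim k_{opt}\frac{\log n}{n},\qquad\mathcal R(\hat Q;\theta,F)\sim k_{pl}\frac{\log n}{n}.
$$

*In all three cases, $\hat Q_n$ attains $\mathcal R_n^*(\theta)$ up to a factor $1+o(1)$.*

*Proof.* (a) Here $D\partial_jg=O\{\lambda(z_j)\}$. So $\rho_n\to0$ and $K_n=O(1)$, and monotone convergence applies.

(b) Let $w=\Phi^{-1}\circ\Lambda$, so that $w'(t)^2\sim1/(2|t|)$. Example 4 gives $\tau_n^2=O(1/\log n)$ and $\iota_j=O(w'^2)$; for the latter, note that $s_j/w'(Z_j)$ is, given $Z_j$, a centered Gaussian variable with constant variance. Hence $\rho_n\to0$ and $\iota_j\to0$.

The residual $U=(w_0-\beta^\top\bar w)/\sigma$ is standard normal and independent of $\bar Z$. With $\phi=\Phi'$, we have $E\phi(U)^2=1/(2\pi\sqrt3)$. Therefore
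$$
\nu_j(t)=\frac{\beta_j^2\,w'(t)^2}{2\pi\sqrt3\,\sigma^2},\qquad j\ge1 .
$$
Given $Z_0=t$, the residual is $N(\sigma w(t),1-\sigma^2)$, so $\nu_0(t)=O(e^{-c|t|})$. Since $\int_{-\log n}^{\log n}w'^2\sim\log\log n$, the claim follows from Theorems 1, 2 and 3(c).

(c) Use the coordinates $y_j=\log\{\Lambda(z_j)^{-\theta}-1\}$, with $y_*=\log\sum_je^{y_j}$ and $\xi_j=e^{y_j-y_*}$. The density of $y$ is proportional to $e^{\sum_jy_j}(1+e^{y_*})^{-\gamma-d-1}$. So $\xi$ is uniform on the simplex and independent of $y_*$, whose density is
$$
(\gamma/\mu)\,e^{-\gamma y_*}(1+e^{-y_*})^{-\gamma-d-1}. \tag{17}
$$
With $\pi_j=e^{y_j}/(1+e^{y_*})$, we have $g=(1-\pi_0)^{\gamma+d}$. Thus $|\partial g/\partial y_j|\le C\pi_j$, and $\partial g/\partial y_j\to g_j$ as $y_*\to\infty$ with $\xi$ fixed. It follows that
$$
J\le C\sum_j\pi_j^2(e^{\gamma y_j}+e^{-y_j})\le C(1+e^{\gamma y_*}).
$$

The constraint $|z|\le\log n$ always implies $y_*\le\theta\log n+C$. For fixed $\xi$ and $y_*>0$, it amounts to $y_*\le\theta\log n+O(1)$. The integrable part $C(1+|\dot g|^2)$ of the bound on $V$ contributes $O(1)$ to $\kappa_n$. By dominated convergence,
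$$
\frac{\kappa_n}{\log n}\to\frac1\mu E\Big(\lim_{y_*\to\infty}e^{-\gamma y_*}V\Big), \tag{18}
$$
provided the inner limit exists for each $\xi$. The same holds for $\kappa_n^{pl}$ and $W$.

The univariate and bivariate survival functions of $y$ are $(1+e^{y_j})^{-\gamma}$ and $(1+e^{y_j}+e^{y_k})^{-\gamma}$. So $e^{-\gamma y_*}W$ tends to $\theta^2$ times the expression in braces in $k_{pl}$. This gives the risk of $\hat Q$.

To treat $V$, take a point $z$ with $\xi$ fixed and $y_*=T\to\infty$. Then $z_j=-\gamma T+O(1)$ for all $j$. In $V(z)=\sup_\eta\{2G_z(\eta)-I(\eta,\eta)\}$, restrict to $b=0$ and to functions supported in $\{||x|-\gamma T|\le N\}$. By (3), this changes $e^{-\gamma T}V$ by $O(e^{-2\varepsilon N})+o(1)$.

Split such a direction into parts $\eta^-$ and $\eta^+$, supported on the negative and positive half-lines. Then $G_z(\eta^+)=0$. Also, $P(Z_k>0\mid Z_j=x)\to0$ as $x\to-\infty$, so (A2) gives $I(\eta^-,\eta^+)=o(\|\eta^-\|\|\eta^+\|)$. We may therefore drop $\eta^+$.

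On the $y$ scale, the direction becomes $k_j=h_j\,dy_j/dz_j$. Integration by parts gives
$$
I(\eta,\eta)=E\Big[\sum_jk_j'^2+(\gamma+d+1)\Big\{\sum_j\pi_jk_j^2-\Big(\sum_j\pi_jk_j\Big)^2\Big\}\Big].
$$
Write $k_j(y)=\gamma^{-1/2}e^{\gamma y/2}f_j(y-T)$. The $f_j$ are supported in a fixed compact set, and $\|\eta\|^2\asymp\sum_j\int(f_j^2+f_j'^2)$.

As $T\to\infty$, we may replace $\pi_j$ by $\xi_j$, and (17) by the measure $(\gamma/\mu)e^{-\gamma y_*}dy_*$ on $\mathbb R$. This convergence is uniform over $\|\eta\|\le1$. For the derivative terms it follows from the explicit marginal density. For the others it follows by dominated convergence, since the $f_j$ are uniformly bounded. By Plancherel's formula,
$$
I(\eta,\eta)\to\frac1{2\pi}\int\hat f^*\,\mathbf I\,\hat f\,dt,\qquad e^{-\gamma T/2}G_z(\eta)\to\frac{\gamma^{-1/2}}{2\pi}\int\sum_jv_j\hat f_j\,dt .
$$
Indeed, the symbol of the limiting form has diagonal entries $|s|^2+(\gamma+d+1)E\{\xi_0^{1+\gamma}(1-\xi_0)\}/\mu$ and off-diagonal entries $-(\gamma+d+1)E(\xi_0^{1+s}\xi_1^{1+\bar s})/\mu$. The Dirichlet integral reduces these to the entries of $\mathbf I$.

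The limiting form is coercive, uniformly in $N$, by Lemma 2. Letting $T\to\infty$ and then $N\to\infty$, we obtain
$$
e^{-\gamma T}V\to\frac1{2\pi\gamma}\int v^*\mathbf I^{-1}v\,dt .
$$
By (18), $\kappa_n\sim k_{opt}\log n$. The inequalities $0<k_{opt}<k_{pl}$ follow from Theorem 3(b). □

**Remark 2.** For $\theta=1$ and $d=1$, one finds $k_{pl}=2/45\approx0.044$, while numerical integration gives $k_{opt}\approx0.039$. In this case the asymptotic risk of the two existing estimators exceeds the minimum by about 15%.

## 4. Conclusion

For smooth parametric copulas with unknown margins, the parametric rate at each fixed point need not carry over to the out-of-sample coverage error. The unavoidable extra factor is $\log\log n$ for a Gaussian copula with informative covariates, and $\log n$ when the response is tail dependent with a covariate. In the Gaussian case, the plug-in estimator recommended in [14] is asymptotically minimax. Under tail dependence, neither it nor the weighted estimator is, and one linear correction computed from the ranks attains the minimax constant.

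These results are asymptotic, for fixed $d$ and a correctly specified family. They do not cover squared error on the scale of $Y$, which also depends on the tails of $F_0$.

## References

[1] S. Agmon. Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations. Princeton University Press, 1982.

[2] P. Berthet and J.-C. Fort. Exact rate of convergence of the expected $W_2$ distance between the empirical and true Gaussian distribution. Electronic Journal of Probability, 25:1–16, 2020.

[3] P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner. Efficient and Adaptive Estimation for Semiparametric Models. Johns Hopkins University Press, 1993.

[4] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Memoirs of the American Mathematical Society, 261(1259), 2019.

[5] X. Chen, Y. Fan, and V. Tsyrennikov. Efficient estimation of semiparametric multivariate copula models. Journal of the American Statistical Association, 101:1228–1240, 2006.

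[6] X. Chen, W. B. Wu, and Y. Yi. Efficient estimation of copula-based semiparametric Markov models. Annals of Statistics, 37:4214–4253, 2009.

[7] J. H. J. Einmahl and R. van den Akker. Superefficient estimation of the marginals by exploiting knowledge on the copula. Journal of Multivariate Analysis, 102:1315–1319, 2011.

[8] C. Genest and B. J. M. Werker. Conditions for the asymptotic semiparametric efficiency of an omnibus estimator of dependence parameters in copula models. In Distributions with Given Marginals and Statistical Modelling, pages 103–112. Kluwer, 2002.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1:59–79, 1995.

[10] J. Kiefer. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. Pacific Journal of Mathematics, 11:649–660, 1961.

[11] C. A. J. Klaassen and J. A. Wellner. Efficient estimation in the bivariate normal copula model: normal margins are least favourable. Bernoulli, 3:55–77, 1997.

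[12] D. Kraus and C. Czado. D-vine copula based quantile regression. Computational Statistics & Data Analysis, 110:1–18, 2017.

[13] H. Noh, A. El Ghouch, and I. Van Keilegom. Semiparametric conditional quantile estimation through copula-based multivariate models. Journal of Business & Economic Statistics, 33:167–178, 2015.

[14] B. Rémillard, B. Nasri, and T. Bouezmarni. On copula-based conditional quantile estimators. Statistics and Probability Letters, 2017. doi:10.1016/j.spl.2017.04.014.

[15] J. Segers, R. van den Akker, and B. J. M. Werker. Improving upon the marginal empirical distribution functions when the copula is known. CentER Discussion Paper, Tilburg University, 2008.

[16] J. Segers, R. van den Akker, and B. J. M. Werker. Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. Annals of Statistics, 42:1911–1940, 2014.
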